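# What one static heating experiment can reveal about hidden voids: topology optimization meets optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact surface data from one steady heating experiment determine the insulating voids inside a body. Measured data are never exact, and when the topology is unknown, very different void layouts can fit them equally well. Here we determine how much information survives. We consider a homogeneous isotropic conductor in three or more dimensions, with a Lipschitz temperature prescribed on its whole surface and no restriction on the number, size or position of the voids. We characterize all pairs of a material density and a surface flux that void layouts can approximate. These pairs form a convex set, described by optimal transport inequalities in which heat travels at a cost equal to squared distance divided by temperature drop. We deduce the sharp upper bound on the void volume in any region. For a cylinder heated at one end, with a small enough flux density, the bound on the total volume is given by a quadratic Wasserstein distance. We also show that convex continuous objectives have no spurious local minima under changes of small volume. Convexity fails in the plane, and it fails in three dimensions for two experiments.

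---

Finding internal defects from surface measurements is a basic task of nondestructive evaluation. For steady conduction, one pair of surface temperature and flux determines smooth insulating voids, with logarithmic stability under a priori geometric bounds [2]. Mowlavi and Kamrin [1] proposed an imaging method based on a single mechanical or thermal experiment. They fit a material density field to the data by topology optimization (TO), without prescribing the number or shapes of the voids.

Leaving the topology free raises three questions that uniqueness does not answer. Which densities are compatible with one experiment, to any finite accuracy? What can be certified about the voids? Can the search be trapped in a false minimum?

Earlier work gives partial answers. Size estimates bound the volume of a defect in terms of the dissipated power [3, 4], and the translation method gives bounds from several experiments [5]. The relaxation of one-experiment problems by local composites goes back to Raitums [6]; see also [7]. For a conductor mixed with void, it leads to a nonconvex pointwise constraint on the flux and the temperature gradient, attained by parallel wires [8, Sec. 2]. Fine structures can also produce several coexisting temperature fields [9], and in three dimensions unbounded conductivities generate very general nonlocal laws [10]. The latter result does not say what can be built from one given material in the available space. Optimal transport is known to govern compliance minimization when the density has no upper bound [11].

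In this paper we answer the three questions for perfectly insulating voids in dimension at least three, when no minimum feature size is imposed. The main step is a superposition principle. Several conductors carrying different temperature fields can be woven through one another, with arbitrarily small loss, even when together they fill the body. This makes the problem convex. Duality then shows that a family of length–area inequalities contains all the constraints.

## Results

### Problem formulation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain made of a material of unit conductivity. Fix a Lipschitz surface temperature $f:\partial\Omega\to\mathbb R$.

A *layout* is a function $\chi=1_{\Omega\setminus V}$, where the void set $V\Subset\Omega$ is open and smooth and $\Omega\setminus\overline V$ is connected. The temperature solves
$$\Delta u=0\ \text{ in }\Omega\setminus\overline V,\qquad \partial_\nu u=0\ \text{ on }\partial V,\qquad u=f\ \text{ on }\partial\Omega .$$
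The measurement is the entering heat flux $\Lambda_\chi f=\partial_\nu u\in H^{-1/2}(\partial\Omega)$. More generally, $\Lambda_\theta$ denotes the temperature-to-flux map of a body with conductivity $\theta(x)\ge0$.

A *density* is a measurable function $\rho:\Omega\to[0,1]$. We call a pair $(\rho,g)$ *attainable* if there are layouts $\chi_n$ such that
$$\chi_n\overset{*}{\rightharpoonup}\rho\ \text{ in }L^\infty(\Omega),\qquad \Lambda_{\chi_n}f\to g\ \text{ in }H^{-1/2}(\partial\Omega).\tag{1}$$
These are the pairs for which no measurement of $g$ with finite accuracy can rule out the local solid fraction $\rho$. We write $\mathcal A$ for the set of attainable pairs.

### Attainable densities and fluxes

A *weight* is a positive continuous function $w$ on $\overline\Omega$. It defines the distance $d_w(x,y)=\inf\int_\gamma w\,ds$, taken over Lipschitz curves in $\overline\Omega$ joining $x$ and $y$. A *certificate* is a pair $(h,w)$, consisting of a Lipschitz function on $\partial\Omega$ and a weight, such that
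$$\big(f(x)-f(y)\big)\big(h(x)-h(y)\big)\le d_w(x,y)^2\qquad\text{for all }x,y\in\partial\Omega.\tag{2}$$

Define the cost of carrying heat from $x$ to $y$ by
$$c_w(x,y)=\frac{d_w(x,y)^2}{f(x)-f(y)}\qquad\text{if }f(x)>f(y),$$
with $c_w(x,x)=0$ and $c_w=+\infty$ otherwise. For a finite signed measure $g=g^+-g^-$, let $\mathcal T_w(g)$ be the minimum of $\int c_w\,d\pi$ over measures $\pi\ge0$ with marginals $g^+$ and $g^-$. It is $+\infty$ if their masses differ.

**Theorem 1.** *Let $d\ge3$, let $\rho$ be a density, and let $g\in H^{-1/2}(\partial\Omega)$. The following are equivalent.*

*(a) The pair $(\rho,g)$ is attainable.*

*(b) The pair $(\rho,g)$ is a limit, in the topology of (1), of pairs $\big(\rho',\sum_{k=1}^N\Lambda_{\theta_k}f\big)$, where $N$ is arbitrary, the $\theta_k\in C(\overline\Omega)$ are positive, and $\sum_k\theta_k\le\rho'\le1$.*

*(c) Every certificate satisfies*
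$$\langle g,h\rangle\le\int_\Omega\rho\,w^2\,dx.\tag{3}$$

*If $g$ is a finite measure, these are also equivalent to:*

*(d) Every weight satisfies $\mathcal T_w(g)\le\int_\Omega\rho\,w^2\,dx$.*

*In particular, $\mathcal A$ is convex. It is unchanged if the fluxes in (1) are only required to converge weakly, or if the voids are required to be finitely many balls with disjoint closures.*

All proofs are in the Supplementary information. The cost has a simple meaning. A wire of length $\ell$ carrying a unit of heat across a temperature drop $\tau$ needs a volume of at least $\ell^2/\tau$. The weights express that wires compete for space. Theorem 1 says that there is no other obstruction.

A positive continuous conductivity $k(T)$ is covered as well. Kirchhoff's transformation replaces $f$ by $\int_0^f k(T)\,dT$ and leaves the flux unchanged.

### Sharp bounds on the hidden volume

Suppose that the measurements place the flux in a nonempty, bounded, closed, convex set $\mathcal D\subset H^{-1/2}(\partial\Omega)$. This covers exact data, bounded noise and, since all fluxes lie in a fixed ball, finitely many sensors. For $0\le\beta\in L^1(\Omega)$, put
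$$m_\beta(\mathcal D)=\lim_{\tau\downarrow0}\ \inf\Big\{\int_\Omega\beta\chi\ :\ \chi\text{ a layout},\ \operatorname{dist}(\Lambda_\chi f,\mathcal D)<\tau\Big\}.$$
For $\beta=1_U$, the number $|U|-m_\beta(\mathcal D)$ is the largest void volume that the data allow in the region $U$.

**Theorem 2.** *If $d\ge3$, then*
$$m_\beta(\mathcal D)=\sup_{\text{certificates }(h,w)}\Big\{\min_{g\in\mathcal D}\langle g,h\rangle-\int_\Omega(w^2-\beta)_+\,dx\Big\}.\tag{4}$$
*This is a concave maximization over a convex cone in the variables $(h,w^2)$. Both sides are infinite exactly when $\mathcal D$ contains no attainable flux.*

Each certificate therefore gives a rigorous bound, and the certificates together give the best possible one. There is no positive lower bound on the void volume, because $(1,g)$ is attainable whenever $(\rho,g)$ is.

### Prototypical example

Let $\Omega=\Sigma\times(0,L)$, with $\Sigma\subset\mathbb R^{d-1}$ bounded, open and convex. Suppose that $f=1$ on the top face and $f=0$ on the bottom face. Its lateral values are arbitrary, as long as $f$ is Lipschitz. Let $g$ equal $g_1$ on the top, $-g_0$ on the bottom, and zero on the lateral surface. Here $g_0,g_1\ge0$ are bounded and have the same integral $Q$.

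Write $W_2^2(g_0,g_1)$ for the minimum of $\int|x'-y'|^2d\pi$ over couplings of these two profiles on $\Sigma$.

**Corollary.** *For $d\ge3$, the least solid volume compatible with these data satisfies*
$$m_1(\{g\})\ge L^2Q+W_2^2(g_0,g_1).\tag{5}$$
*Equality holds if $g_0,g_1\le L/\big(L^2+(\operatorname{diam}\Sigma)^2\big)$.*

The first term is the elementary bound given by the dissipated power. The second is the extra material needed to move the heat sideways.

### The optimization landscape

Let $J(\rho,g)$ be real-valued, convex, bounded below, and continuous in the topology of (1). An example is a squared flux misfit plus a multiple of the solid volume. Write $J[\chi]=J(\chi,\Lambda_\chi f)$, and let $J_*$ be its infimum over all layouts.

**Theorem 3.** *If $d\ge3$, then for every layout $\chi$ and every $t\in(0,1]$,*
$$\inf\big\{J[\chi']:\ \chi'\text{ a layout},\ \|\chi'-\chi\|_{L^1}\le t|\Omega|\big\}-J_*\ \le\ (1-t)\big(J[\chi]-J_*\big).$$
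*In particular, every $L^1$-local minimizer among layouts is a global minimizer.*

The factor $1-t$ does not depend on the layout. If each step of a search achieves half of the best decrease available within the volume budget $t|\Omega|$, the objective gap decays at least like $(1-t/2)^n$ from any starting point.

### Limits of convexity

**Theorem 4.** *(i) For a square in $\mathbb R^2$, there is a Lipschitz $f$ for which the set of attainable fluxes is not convex.*

*(ii) For a cube in $\mathbb R^3$, there are Lipschitz $f,f'$ for which the closure of the set of triples $(\chi,\Lambda_\chi f,\Lambda_\chi f')$ is not convex.*

## Discussion

The single experiment was chosen in [1] to shorten data acquisition. In three-dimensional conduction it also has a structural advantage. Two heat currents are always tangent to a common plane, so they can flow side by side in thin layers. With two experiments, such a plane need not exist. In two dimensions, currents at different temperatures cannot cross.

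The results also clarify the role of regularization. Theorem 3 concerns the value of the objective, and a small misfit does not imply a correct image. Every density satisfying (3) is approached by layouts whose misfit tends to zero. Choosing among these densities requires prior information, such as the length scale introduced by the eikonal term of [1]. Under such a prior the inequalities (3) remain valid, but we claim neither their sharpness nor convexity. We do not treat elasticity, inclusions of finite contrast, or the dynamics of neural network training.

In conclusion, when the voids are unrestricted and $d\ge3$, one steady conduction experiment imposes exactly the linear constraints (3) on the material density.

## Materials and methods

### Origin of the techniques

The necessity of (3) is a form of the length–area method of Ahlfors and Beurling [12]. The superposition principle combines successive lamination [13] with interpenetrating periodic grids, familiar from multicomponent homogenization [9]. Disjoint pipes play a related role in Mikado flows [14]. Here the conductors must also fill space with vanishing loss. The use of a metric as the multiplier for congestion follows [15].

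### Conventions

For bounded $\theta\ge0$, define
$$E_\theta(h)=\langle\Lambda_\theta h,h\rangle=\inf\Big\{\int_\Omega\theta|\nabla v|^2:\ v\in H^1(\Omega),\ v|_{\partial\Omega}=h\Big\}.$$
This is the squared distance in $L^2(\theta\,dx)$ from $\nabla v$ to the subspace $\nabla H_0^1(\Omega)$. It is therefore a bounded quadratic form, and it defines a symmetric operator $\Lambda_\theta$. If $v_j$ is a minimizing sequence for $h$ and $u\in H^1(\Omega)$ is any extension of $f$, then
$$\int_\Omega\theta\,\nabla u\cdot\nabla v_j\to\langle\Lambda_\theta f,h\rangle.\tag{6}$$
Also, $\sum_k\theta_k\le1$ implies $0\le\sum_k\Lambda_{\theta_k}\le\Lambda_1$.

On densities, weak-$*$ convergence is metrized by the $H^{-1}(\Omega)$ norm, so $\mathcal A$ is closed. Unlabelled norms of functions on $\Omega$ or $\mathbb R^d$ are $L^2$ norms.

# Supplementary information

## I. Characterization of attainable pairs

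### A. Useful lemmas

We use the following known results.

- **Lemma 1 (Lagrange multipliers [16, §8.3]).** Let $\mathcal K$ be convex, and let $F:\mathcal K\to\mathbb R$ and $\Theta:\mathcal K\to C(\overline\Omega)$ be affine. Suppose that $\Theta(z)<1$ for some $z$, and that $F\le m$ wherever $\Theta\le1$. Then there is a finite measure $\mu\ge0$ on $\overline\Omega$ with $F+\int(1-\Theta)\,d\mu\le m$ on $\mathcal K$.

- **Lemma 2 (minimax [17]).** For a real function on a product of two convex sets, affine and continuous in each variable, $\min\sup=\sup\min$ if the minimization is over a compact set.

- **Lemma 3 (optimal transport).** For two positive measures of equal finite mass on a compact metric space and a lower semicontinuous cost $c\ge0$, the optimal cost is the supremum of $\int a\,dg^+-\int b\,dg^-$ over continuous $a,b$ with $a(x)-b(y)\le c(x,y)$ [18, Thm. 1.3]. If $\pi$ is an optimal coupling of bounded compactly supported densities for the quadratic cost, its image under $(x,y)\mapsto tx+(1-t)y$, $0\le t\le1$, has density at most the larger of their suprema [19].

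- **Lemma 4 (transversal field; see [20]).** There is $X\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that, for all small $\varepsilon>0$, the ball $\overline B(x+\varepsilon X(x),\varepsilon)$ lies in $\Omega$ for every $x\in\overline\Omega$, and $\overline B(x-\varepsilon X(x),\varepsilon)$ misses $\overline\Omega$ for every $x\in\partial\Omega$. One obtains $X$ by patching the inward directions of the Lipschitz charts and multiplying by a large constant.

- **Lemma 5 (div–curl [21]).** Let $a_n\rightharpoonup a$ and $b_n\rightharpoonup b$ in $L^2(\Omega;\mathbb R^d)$. If $\operatorname{curl}a_n\to0$ and $\operatorname{div}b_n\to0$ in $L^1$, and $a_n\cdot b_n$ is equi-integrable, then $a_n\cdot b_n\rightharpoonup a\cdot b$ in $L^1$.

- **Lemma 6 (Nečas [22]).** On a cube, $\|s-\bar s\|_{L^p}\le C\|\nabla s\|_{W^{-1,p}}$ for $1<p<\infty$, where $\bar s$ is the mean of $s$.

### B. Setup

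The first lemma allows us to work with arbitrary open voids and to add material that carries no heat.

**Lemma 7.** *Let $d\ge2$.*

*(i) If $V\subset\Omega$ is open and $\chi=1_{\Omega\setminus V}$, then $(\chi,\Lambda_\chi f)$ is attainable using finite unions of balls with disjoint closures.*

*(ii) If $(\rho,g)\in\mathcal A$ and $\rho\le\rho'\le1$, then $(\rho',g)\in\mathcal A$.*

*Proof.* (i) By Vitali's theorem, countably many disjoint closed balls in $V$ cover it up to a null set. Let $\chi_n$ be the layout whose voids are the interiors of the first $n$. Then $\chi_n\downarrow\chi$ almost everywhere, and exchanging two infima gives $E_{\chi_n}\downarrow E_\chi$. The operators $T_n=\Lambda_{\chi_n}-\Lambda_\chi$ are nonnegative and uniformly bounded, so $\|T_nf\|_{H^{-1/2}}^2\le C\langle T_nf,f\rangle\to0$.

(ii) Filling a compact subset $K$ of a void set $V$ does not change the energy form. Indeed, a trial function can be cut off near $K$ without being changed outside $V$. Indicators of such sets $K$ are weak-$*$ dense among densities vanishing outside $V$. By (i), the pair $(\chi+\psi(1-\chi),\Lambda_\chi f)$ is thus attainable for every layout $\chi$ and density $\psi$. Choose $\psi$ with $\rho'=\rho+\psi(1-\rho)$ and pass to the limit along (1). ∎

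The second lemma sorts overlapping conductors into separate regions, while nearly conserving the heat in each. For a vector field $F$, put
$$\|F\|_*=\sup\Big\{\int_\Omega F\cdot\nabla\Phi:\ \Phi\in H^1(\Omega),\ \|\nabla\Phi\|\le1\Big\}\le\|F\|.$$

**Lemma 8.** *Let $d\ge3$. For $1\le k\le N$, let $\xi_k\in L^2(\Omega;\mathbb R^d)$ and let $\theta_k$ be densities with $\sum_k\theta_k\le1$. For every $\delta>0$ there are pairwise disjoint sets $P_k\subset\Omega$, each a finite union of closed cubes, such that*
$$\|1_{P_k}-\theta_k\|_{H^{-1}}<\delta,\qquad \|(1_{P_k}-\theta_k)\xi_k\|_*<\delta.$$

*Proof.* Add $\theta_0=1-\sum_k\theta_k$ and $\xi_0=0$. By averaging over a fine grid, we may assume that all these functions are constant on each of finitely many disjoint open cells covering almost all of $\Omega$.

Fix two indices $i\ne j$, and a cell $U$ on which $\theta_i\theta_j>0$. Since $d\ge3$, there is a unit vector $\nu$ orthogonal to both $\xi_i$ and $\xi_j$. Put $p=\theta_i/(\theta_i+\theta_j)$. Let $\sigma_n$ be the indicator of the set where the fractional part of $n\,\nu\cdot x$ is less than $p$. On $U$, make the replacement
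$$(\theta_i,\theta_j)\ \longrightarrow\ (\theta_i+\theta_j)\,(\sigma_n,\,1-\sigma_n).$$
The changes are constant multiples of $(\sigma_n-p)1_U$, which tends weakly to zero.

Let $\xi$ be $\xi_i$ or $\xi_j$, and let $\zeta\in C_c^\infty(U)$. Since $\sigma_n$ is constant along $\xi$,
$$\int\zeta(\sigma_n-p)\,\xi\cdot\nabla\Phi=-\int(\sigma_n-p)(\xi\cdot\nabla\zeta)(\Phi-\bar\Phi).$$
By Rellich's theorem this tends to zero uniformly for $\|\nabla\Phi\|\le1$. Letting $\zeta\to1_U$ in $L^2$ gives $\|(\sigma_n-p)1_U\xi\|_*\to0$.

Doing this on every such cell achieves $\theta_i\theta_j=0$, with arbitrarily small errors in both norms. The functions remain piecewise constant, their sum remains $1$, and a value that was zero stays zero. After all pairs have been treated in turn, the $\theta_k$ are indicators of disjoint open sets. Approximate these sets from inside by finite unions of closed cubes. ∎

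### C. Proof of Theorem 1

We prove (a)⇒(c), (b)⇒(a) and (c)⇒(b), and then treat (d).

#### 1. Streamlines: (a) implies (c)

Inequality (3) is preserved under weak limits, so it suffices to prove it for a layout $\chi$. Let $u$ be its temperature, and let $H$ be the harmonic extension of $h$ to $\Omega$. Both are continuous up to $\partial\Omega$.

The field $\nabla u$ is smooth up to $\partial V$, tangent to $\partial V$, and divergence free. Its local flow $\varphi_t$ preserves volume and leaves
$$U=\{z\in\Omega\setminus\overline V:\nabla u(z)\ne0\}$$
invariant. Let $I(z)$ be the maximal time interval of the trajectory through $z\in U$.

Since $u$ increases strictly along trajectories, no point of $U$ is recurrent. Poincaré's recurrence theorem, applied to the set of points with infinite forward or backward lifetime, shows that $I(z)$ is bounded for almost every $z$. The length $|I(z)|$ is constant along trajectories. Fubini's theorem and the change of variables $z\mapsto\varphi_tz$ therefore give
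$$\int_UF\,dz=\int_U\frac1{|I(z)|}\int_{I(z)}F(\varphi_tz)\,dt\,dz\qquad\text{for }F\in L^1(U).\tag{7}$$

Taking $F=|\nabla u|$ shows that almost every trajectory has finite length. Having a finite lifetime, it runs from a point $y\in\partial\Omega$ to a point $x\in\partial\Omega$. Along it,
$$f(x)-f(y)=\int|\nabla u|^2dt>0,\qquad d_w(x,y)^2\le\Big(\int w|\nabla u|\,dt\Big)^2\le\big(f(x)-f(y)\big)\int w^2dt.$$
By (2), we get $\int\nabla u\cdot\nabla H\,dt=h(x)-h(y)\le\int w^2dt$. Now (7) yields
$$\langle\Lambda_\chi f,h\rangle=\int_U\nabla u\cdot\nabla H\le\int_Uw^2\le\int_\Omega\chi w^2 .$$

#### 2. Weaving: (b) implies (a)

Let $\theta_1,\dots,\theta_N$ be as in (b), and put $g=\sum_k\Lambda_{\theta_k}f$. By Lemma 7(ii) and the closedness of $\mathcal A$, it suffices to show that $(\sum_k\theta_k,g)\in\mathcal A$. Let $u_k$ solve $\operatorname{div}(\theta_k\nabla u_k)=0$ with trace $f$.

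We use three small parameters, chosen in the order $\kappa,\delta,\varepsilon$. Constants $C$ depend on none of them, and constants $C_\kappa$ do not depend on $\delta$ or $\varepsilon$.

**The grids.** Define the periodic bands
$$I_k=\{s\in\mathbb R:\operatorname{dist}(s-\tfrac k{N+1},\mathbb Z)<2\kappa\},\qquad 1\le k\le N.$$
For small $\kappa$ they have disjoint closures. Let $I_k'\subset I_k$ be the closed bands of half the width. Define periodic subsets of $\mathbb R^d$ as follows.

- The grid $G_k$ consists of the points with at least $d-1$ coordinates in $I_k'$.
- Its sheath $G_k^+$ consists of the points with at least $d-1$ coordinates in $I_k$.
- The closed set $M_k$ is the complement of $\bigcup_{l\ne k}G_l^+$.

The sheaths are pairwise disjoint because $2(d-1)>d$. In particular, $G_k\subset M_k$.

Within the unit cell, $M_k$ is a finite union of boxes with connected interior. To join two interior points, first move their coordinates just out of the bands, and then change the coordinates one at a time. The part of $G_k$ in two adjacent cells is also a finite union of boxes with connected interior. Poincaré's inequality holds on both sets.

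Let $\omega_i(y)$ equal $1$ if no coordinate $y_j$ with $j\ne i$ lies in any band, and $0$ otherwise. This function does not depend on $y_i$, and it vanishes on every sheath. Its mean is $\bar\omega=(1-4N\kappa)^{d-1}$. We take $\kappa$ so small that $\bar\omega\ge\frac12$, and we write $\omega_i^\varepsilon(x)=\omega_i(x/\varepsilon)$.

**The body.** Take $P_k$ from Lemma 8 with $\xi_k=\nabla u_k$, and set
$$S_k=(P_k\cap\varepsilon M_k)\cup(\overline\Omega\cap\varepsilon G_k),\qquad \chi_\varepsilon=\sum_k1_{S_k}.$$
Thus conductor $k$ nearly fills $P_k$, and its grid passes through the other regions inside an insulating sheath.

The $S_k$ are disjoint compact sets, so $(\chi_\varepsilon,\Lambda_{\chi_\varepsilon}f)\in\mathcal A$ by Lemma 7(i). Moreover, $\chi_\varepsilon=\sum_k1_{P_k}$ wherever $\omega_1^\varepsilon=1$. Hence
$$\limsup_{\varepsilon\to0}\Big\|\chi_\varepsilon-\sum_k\theta_k\Big\|_{H^{-1}}\le C\sqrt\kappa+N\delta.\tag{8}$$
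We claim that
$$\limsup_{\varepsilon\to0}\|\Lambda_{\chi_\varepsilon}f-g\|_{H^{-1/2}}\le C\sqrt\kappa+C_\kappa\delta.\tag{9}$$
Choosing $\kappa$ and then $\delta$ small in (8) and (9) will finish this step.

**Test fields.** Take any sequence $\varepsilon\to0$ and any unit vectors $h_\varepsilon\in H^{1/2}(\partial\Omega)$. Passing to a subsequence, assume that $h_\varepsilon\rightharpoonup h$.

Gluing the $u_k$ with a smooth partition of unity gives an extension of $f$ that equals $u_k$ near each $S_k$. By (6), there are $v_\varepsilon\in H^1(\Omega)$ with trace $h_\varepsilon$ such that
$$\int\chi_\varepsilon|\nabla v_\varepsilon|^2\le C,\qquad \langle\Lambda_{\chi_\varepsilon}f,h_\varepsilon\rangle=\sum_k\int_{S_k}\nabla u_k\cdot\nabla v_\varepsilon+o(1).\tag{10}$$
Extend $v_\varepsilon$ outside $\Omega$ by applying to $h_\varepsilon$ a fixed bounded linear extension operator, with values supported in a fixed ball.

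**Compactness.** On each cell of the lattice $\varepsilon\mathbb Z^d$, let $\Phi_{k,\varepsilon}$ be the mean of $v_\varepsilon$ over the part of $\varepsilon G_k$ in that cell. Poincaré's inequality on the grid in adjacent cells gives
$$\|\Phi_{k,\varepsilon}(\cdot+\varepsilon e_i)-\Phi_{k,\varepsilon}\|\le C_\kappa\varepsilon .$$
The multilinear interpolants of these cell values are therefore bounded in $H^1(\mathbb R^d)$. Along a subsequence, $\Phi_{k,\varepsilon}\to\Phi_k$ in $L^2(\mathbb R^d)$, with $\|\nabla\Phi_k\|\le C_\kappa$.

Outside $\overline\Omega$, Poincaré's inequality on full cells identifies $\Phi_k$ with the extension of $h$. Thus every $\Phi_k$ has trace $h$ on $\partial\Omega$. Inside $P_k$, Poincaré's inequality on the cells of $\varepsilon M_k$ gives
$$1_{\varepsilon M_k}(v_\varepsilon-\Phi_k)\to0\quad\text{in }L^2_{\rm loc}(\operatorname{int}P_k).$$

**Passage to the limit.** We have $\omega_i^\varepsilon\partial_iv_\varepsilon=\partial_i(\omega_i^\varepsilon v_\varepsilon)$, and this function is bounded by $C$ in $L^2(P_k)$ because of (10). Consequently
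$$\omega_i^\varepsilon\partial_iv_\varepsilon\rightharpoonup\bar\omega\,\partial_i\Phi_k\ \text{ in }L^2(P_k),\qquad \|\nabla\Phi_k\|_{L^2(P_k)}\le C .$$
The sets $S_k$ and $P_k$ coincide where $\omega_i^\varepsilon=1$. The rest of $S_k$ contributes to $\int_{S_k}\partial_iu_k\,\partial_iv_\varepsilon$ at most
$$C\|(1-\omega_i^\varepsilon)\nabla u_k\|\ \longrightarrow\ C\sqrt{1-\bar\omega}\,\|\nabla u_k\|.$$
Since $1-\bar\omega\le C\kappa$, it follows that
$$\limsup_{\varepsilon\to0}\Big|\int_{S_k}\nabla u_k\cdot\nabla v_\varepsilon-\int_{P_k}\nabla u_k\cdot\nabla\Phi_k\Big|\le C\sqrt\kappa .$$
By Lemma 8, the last integral is within $C_\kappa\delta$ of
$$\int_\Omega\theta_k\nabla u_k\cdot\nabla\Phi_k=\langle\Lambda_{\theta_k}f,h\rangle .$$
Sum over $k$, and use (10) together with $\langle g,h_\varepsilon\rangle\to\langle g,h\rangle$. As the $h_\varepsilon$ were arbitrary, (9) follows.

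#### 3. From multipliers to certificates

The duality argument will produce an integrable multiplier. The next lemma converts it into continuous weights by testing with one wire at a time.

**Lemma 9.** *Let $h$ be Lipschitz and $0\le\lambda\in L^1(\Omega)$. Suppose that*
$$\langle\Lambda_\theta f,h\rangle\le\int_\Omega\theta\lambda\qquad\text{for all positive }\theta\in C(\overline\Omega).\tag{11}$$
*Then there are certificates $(h,w_n)$ with $w_n\to\sqrt\lambda$ in $L^2(\Omega)$.*

*Proof.* Since $E_{\theta+s}\downarrow E_\theta$ as $s\downarrow0$, inequality (11) also holds for continuous $\theta\ge0$. Extend $f$ and $h$ to $\mathbb R^d$ with a common Lipschitz constant $K\ge1$.

Let $\Omega_r$ be the set of points of $\Omega$ within distance $r$ of $\partial\Omega$. Let $0\le\zeta_r\le1$ be continuous on $\overline\Omega$, equal to $1$ on $\Omega_r$ and to $0$ on $\Omega\setminus\Omega_{2r}$. Take $X$ from Lemma 4 and put $R=\|X\|_\infty+2$. Let $\eta_\varepsilon$ be a standard even mollifier supported in $B(0,\varepsilon)$.

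Fix $\delta>0$, and take $\varepsilon$ small in terms of $\delta$. For $x,y\in\partial\Omega$, write $[f]=f(x)-f(y)$ and $[h]=h(x)-h(y)$. First suppose that $[f][h]\ge\delta^2$. By symmetry we may take both factors positive. Then $|x-y|\ge\delta/K$, and $t=[h]/[f]$ lies between $1/C_\delta$ and $C_\delta$. The constants below do not depend on $x$, $y$ or the curve chosen.

**A wire.** Let $\gamma$ be a Lipschitz curve in $\overline\Omega$ from $y$ to $x$. Form a curve $\Gamma$, parametrized by arclength, from three pieces:

- the segment from $y-\varepsilon X(y)$ to $y+\varepsilon X(y)$;
- the image of $\gamma$ under $\mathrm{id}+\varepsilon X$;
- the segment from $x+\varepsilon X(x)$ to $x-\varepsilon X(x)$.

For a positive continuous cross-section $a(s)$, define
$$\theta(z)=\int a(s)\,\eta_\varepsilon(z-\Gamma(s))\,ds,\qquad q(z)=\int\Gamma'(s)\,\eta_\varepsilon(z-\Gamma(s))\,ds .$$
By Lemma 4, only the two segments contribute to these functions outside $\Omega$. Hence $\int_{\mathbb R^d\setminus\Omega}|q|\le4R\varepsilon$, and $\operatorname{supp}\theta$ meets $\partial\Omega$ only inside $B(x,R\varepsilon)\cup B(y,R\varepsilon)$.

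**A lower bound.** Let $v\in H^1(\Omega)$ have trace $h+tf$, and extend it by $h+tf$. The integral $\int_{\mathbb R^d}q\cdot\nabla v$ is the difference of the values of $\eta_\varepsilon*v$ at the two ends of $\Gamma$. The $\varepsilon$-balls around these ends lie outside $\Omega$, so
$$\int_\Omega q\cdot\nabla v\ge2[h]-C_\delta\varepsilon>0 .$$
The Cauchy–Schwarz inequality gives
$$E_\theta(h+tf)\int_\Gamma\frac{ds}a\ge\big(2[h]-C_\delta\varepsilon\big)^2 .$$

**An upper bound.** The function $h-tf$ has the same value at $x$ and $y$. Subtract that value and call the result $F$. Let $\psi$ be a cutoff equal to $1$ on $B(x,R\varepsilon)\cup B(y,R\varepsilon)$, supported in the doubled balls, with $|\nabla\psi|\le C/\varepsilon$. Then $|\nabla(\psi F)|\le C_\delta$. The trace of $(1-\psi)F$ is supported away from $\operatorname{supp}\theta$, so it has an extension vanishing on $\operatorname{supp}\theta$. Thus
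$$E_\theta(h-tf)\le C_\delta\int_{\Omega_{2R\varepsilon}}\theta .$$

**The weight.** Insert both bounds into the identity
$$4t\langle\Lambda_\theta f,h\rangle=E_\theta(h+tf)-E_\theta(h-tf)$$
and use (11). With $\lambda_\varepsilon=\lambda+C_\delta1_{\Omega_{2R\varepsilon}}$, extended by zero, we obtain
$$[f][h]-C_\delta\varepsilon\le\int_\Gamma\frac{ds}a\ \int_\Gamma a\,(\eta_\varepsilon*\lambda_\varepsilon)\,ds .$$
Put $m=(\eta_\varepsilon*\lambda_\varepsilon+\varepsilon)^{1/2}$ and choose $a=1/m(\Gamma)$. The right side is then at most $(\int_\Gamma m\,ds)^2$.

Let $m^*(z)$ be the maximum of $m$ on $\overline B(z,(R+1)\varepsilon)$, and define the weight
$$w_\varepsilon(z)=(1+\varepsilon\|\nabla X\|_\infty)\,m(z+\varepsilon X(z))+2R\,\zeta_\varepsilon(z)\,m^*(z).$$
We have $\int_\Gamma m\le\int_\gamma w_\varepsilon$. Indeed, the first term accounts for the middle piece of $\Gamma$. The second, integrated over the first and last arcs of $\gamma$ of length $\varepsilon$, accounts for the two segments. Therefore
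$$[f][h]-C_\delta\varepsilon\le\Big(\int_\gamma w_\varepsilon\,ds\Big)^2\qquad\text{whenever }[f][h]\ge\delta^2.\tag{12}$$

As $\varepsilon\to0$, we have $\eta_\varepsilon*\lambda_\varepsilon\to\lambda$ in $L^1$, so the first term of $w_\varepsilon$ tends to $\sqrt\lambda$ in $L^2(\Omega)$. For the second term, note that
$$m^*(z)^2\le\varepsilon+C\varepsilon^{-d}\int_{B(z,(R+2)\varepsilon)}\lambda_\varepsilon .$$
This gives $\|\zeta_\varepsilon m^*\|^2\le C\varepsilon+C\int_{\Omega_{(R+4)\varepsilon}}\lambda_\varepsilon\to0$.

**Removing the error.** Set $w=w_\varepsilon+K\zeta_\delta$, with $C_\delta\varepsilon\le\delta^2$. Any curve $\gamma$ joining two boundary points $x,y$ satisfies
$$\int_\gamma K\zeta_\delta\,ds\ge\min\{\delta,K|x-y|\}.$$
Since $[f][h]\le K^2|x-y|^2$, this proves (2) when $[f][h]<\delta^2$. When $[f][h]\ge\delta^2$, the minimum equals $\delta$, and (12) proves (2). So $(h,w)$ is a certificate. Letting $\varepsilon\to0$ and then $\delta\to0$ gives the required sequence. ∎

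#### 4. Duality: (c) implies (b)

Let $\mathcal K$ be the convex cone of finite sums $(\sum_k\theta_k,\sum_k\Lambda_{\theta_k}f)$ with positive $\theta_k\in C(\overline\Omega)$. The pairs listed in (b) form the bounded convex set
$$\mathcal A_0=\{(\rho',g'):\ (\theta,g')\in\mathcal K\text{ for some }\theta\le\rho'\le1\}.$$
Suppose that $(\rho,g)$ satisfies (c) but is not in its closure. By the Hahn–Banach theorem there are $h\in H^{1/2}(\partial\Omega)$ and $b\in L^1(\Omega)$ such that
$$\langle g,h\rangle-\int b\rho>M:=\sup_{\mathcal A_0}\Big(\langle g',h\rangle-\int b\rho'\Big).\tag{13}$$
Since $\mathcal A_0$ is bounded, we may take $h$ Lipschitz.

Given $(\theta,g')\in\mathcal K$ with $\theta\le1$, choose $\rho'=\theta$ where $b\ge0$ and $\rho'=1$ elsewhere. This shows that
$$\langle g',h\rangle-\int b^+\theta\le M':=M-\int b^- .$$
Lemma 1 provides a measure $\mu\ge0$ such that
$$\langle g',h\rangle-\int b^+\theta+\int(1-\theta)\,d\mu\le M'\qquad\text{on }\mathcal K.$$
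Scaling elements of the cone toward zero and toward infinity gives
$$\mu(\overline\Omega)\le M',\qquad \langle\Lambda_\theta f,h\rangle\le\int b^+\theta\,dx+\int\theta\,d\mu\tag{14}$$
for every positive continuous $\theta$.

Write $\mu=\mu_a\,dx+\mu_s$, with $\mu_s$ singular, and fix $s\in(0,1)$. By Lusin's theorem there are continuous $\psi_n:\overline\Omega\to[s,1]$ tending to $1$ Lebesgue-almost everywhere and to $s$ $\mu_s$-almost everywhere. The coefficients $\psi_n\theta$ are uniformly elliptic and converge almost everywhere, so $\Lambda_{\psi_n\theta}f\to\Lambda_\theta f$. Apply (14) to $\psi_n\theta$, and let $n\to\infty$ and then $s\to0$. This gives (11) with $\lambda=b^++\mu_a$.

By Lemma 9 and (c),
$$\langle g,h\rangle\le\int\rho\lambda\le\int\rho\,b^++M'\le\int\rho\,b+M,$$
which contradicts (13). Hence (a), (b) and (c) are equivalent.

Step 1 used only weak convergence of the fluxes, so allowing weak convergence does not enlarge $\mathcal A$. The assertion about balls follows from Lemma 7(i). Convexity follows because (3) is linear in $(\rho,g)$.

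#### 5. Transport: (c) is equivalent to (d)

Condition (2) says exactly that $h(x)-h(y)\le c_w(x,y)$ for all $x,y$. Integrating against a coupling shows that (d) implies (c).

Conversely, assume (c). Testing with constant $h$ shows that $g^+$ and $g^-$ have equal mass. Fix a weight $w$. On a Lipschitz domain, $d_w$ is comparable to the Euclidean distance, and so $c_w$ is lower semicontinuous. Take continuous $a,b$ with $a(x)-b(y)\le c_w(x,y)$. By Lemma 3, it suffices to prove
$$\int a\,dg^+-\int b\,dg^-\le\int\rho w^2.\tag{15}$$

Define a bounded function on $\partial\Omega\times\mathbb R$ by the Hopf–Lax formula, with temperature in the role of time:
$$\Psi(x,t)=\min\Big\{\max a,\ \inf_{y:\,f(y)<t}\Big(b(y)+\frac{d_w(x,y)^2}{t-f(y)}\Big)\Big\}.$$
The inequality $(p+p')^2/(r+r')\le p^2/r+p'^2/r'$, valid for $r,r'>0$, gives
$$\Psi(x,t)\le\Psi(x',t')+\frac{d_w(x,x')^2}{t-t'}\qquad\text{for }t>t'.\tag{16}$$
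Set
$$h_\varepsilon(x)=\frac1\varepsilon\int_0^\varepsilon\Psi(x,f(x)+s)\,ds .$$
By (16), $h_\varepsilon$ satisfies (2). Applying (16) with $t-t'=r:=d_w(x,x')$ also gives
$$h_\varepsilon(x)-h_\varepsilon(x')\le r+\frac{2\|\Psi\|_\infty}{\varepsilon}\big(r+|f(x)-f(x')|\big).$$
So $h_\varepsilon$ is Lipschitz, and $(h_\varepsilon,w)$ is a certificate.

The choice $y=x$ in the definition of $\Psi$ shows that $h_\varepsilon\le b$. Next, suppose that $s_n\downarrow0$, $y_n\to y$ and $f(y_n)<f(x)+s_n$. Then
$$\liminf_n\Big(b(y_n)+\frac{d_w(x,y_n)^2}{f(x)+s_n-f(y_n)}\Big)\ge b(y)+c_w(x,y)\ge a(x).$$
By compactness, $\liminf_{\varepsilon\to0}h_\varepsilon\ge a$ pointwise. Applying (3) to $h_\varepsilon$ and using Fatou's lemma gives (15). This completes the proof of Theorem 1. ∎

## II. Volume bounds and local search

### A. Proof of Theorem 2

By weak compactness and Theorem 1, including its statement about weak convergence,
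$$m_\beta(\mathcal D)=\min\Big\{\int\beta\rho:\ (\rho,g)\in\mathcal A,\ g\in\mathcal D\Big\},\tag{17}$$
with value $+\infty$ if the set is empty.

Along any curve, Minkowski's inequality gives
$$\Big(\int\sqrt{w_1^2+w_2^2}\,ds\Big)^2\ge\Big(\int w_1\,ds\Big)^2+\Big(\int w_2\,ds\Big)^2 .$$
Hence the pairs $(h,w^2)$ coming from certificates form a convex cone. Consider
$$\mathcal L=\int\beta\rho+\langle g,h\rangle-\int\rho w^2 .$$
By Theorem 1, its supremum over this cone is $\int\beta\rho$ if $(\rho,g)\in\mathcal A$, and $+\infty$ otherwise. Its minimum over all densities $\rho$ and all $g\in\mathcal D$ is the expression in braces in (4). These pairs $(\rho,g)$ form a convex set that is compact for the weak-$*$ and weak topologies. Lemma 2 now turns (17) into (4). ∎

### B. Proof of the Corollary

For $w=1$, the cost from a top point $(x',L)$ to a bottom point $(y',0)$ is $L^2+|x'-y'|^2$. Theorem 1(d) and (17) give (5).

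For equality, let $\pi$ be an optimal coupling between the two faces. Define a measure $\rho$ by
$$\int\psi\,d\rho=\int|x-y|^2\int_0^1\psi\big(tx+(1-t)y\big)\,dt\,d\pi(x,y).$$
Its mass is the right side of (5). By Lemma 3, it has a density bounded by
$$\frac{L^2+(\operatorname{diam}\Sigma)^2}{L}\,\max\{\|g_0\|_\infty,\|g_1\|_\infty\}\le1 .$$
For any weight, the Cauchy–Schwarz inequality along the straight segments gives $\int d_w^2\,d\pi\le\int w^2\,d\rho$. The temperature drop is $1$, so condition (d) holds and $(\rho,g)\in\mathcal A$. ∎

### C. Proof of Theorem 3

Let $\tilde\chi$ be any layout and let $0<s<t$. By convexity of $\mathcal A$, there are layouts $\chi_n$ whose pairs converge to
$$(1-s)(\chi,\Lambda_\chi f)+s(\tilde\chi,\Lambda_{\tilde\chi}f).$$
Since $\chi$ takes only the values $0$ and $1$,
$$\|\chi_n-\chi\|_{L^1}=\int\big(\chi(1-\chi_n)+(1-\chi)\chi_n\big)\ \to\ s\|\tilde\chi-\chi\|_{L^1}<t|\Omega| .$$
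Continuity and convexity of $J$ give $\lim_nJ[\chi_n]\le(1-s)J[\chi]+sJ[\tilde\chi]$. Let $J[\tilde\chi]\to J_*$ and $s\uparrow t$. ∎

## III. Failure of convexity

### A. Setup

Let $\Omega=(-1,1)^d$ with $d=2$ or $3$. Consider the slab and the column
$$A=\{x\in\overline\Omega:|x_d|\le\tfrac12\},\qquad B=\{x\in\overline\Omega:|x_i|\le\tfrac12\text{ for }i<d\}.$$
They meet $\partial\Omega$ in disjoint compact sets. Choose a Lipschitz $f$ equal to $x_1$ near $A\cap\partial\Omega$ and to $5+x_d$ near $B\cap\partial\Omega$. By Lemma 7(i), the densities $1_A$ and $1_B$ are attainable with the fluxes
$$\langle g_A,\phi\rangle=\int_A\partial_1\phi,\qquad\langle g_B,\phi\rangle=\int_B\partial_d\phi\qquad(\phi\in H^1(\Omega)).$$

Suppose that layouts $\chi_n$, with temperatures $u_n$, have fluxes $g_n\to\frac12(g_A+g_B)$. Choose smooth monotone functions $\alpha_A,\alpha_B:\mathbb R\to[0,1]$ with disjoint supports, equal to $1$ on $(-\infty,1]$ and on $[4,\infty)$ respectively. Put
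$$s_n=\chi_n\alpha_A(u_n),\qquad t_n=\chi_n\alpha_B(u_n).$$
Then $s_nt_n=0$ and $s_n+t_n\le\chi_n$.

For either cutoff $\alpha$, we have $\int\chi_n\alpha'(u_n)|\nabla u_n|^2=\langle g_n,\alpha(f)\rangle\to0$. Since $\alpha'$ is bounded and has one sign,
$$\chi_n\nabla\alpha(u_n)\to0\quad\text{in }L^2.\tag{18}$$
In particular, $\operatorname{div}(s_n\nabla u_n)$ and $\operatorname{div}(t_n\nabla u_n)$ tend to zero in $L^1(\Omega)$.

Let $\phi_n$ be uniformly bounded functions with a fixed Lipschitz trace $\phi$, and with $\chi_n\nabla\phi_n$ bounded in $L^2$. Testing the equation with $\alpha(u_n)\phi_n$ and using (18), we find
$$\int s_n\nabla u_n\cdot\nabla\phi_n\to\tfrac12\langle g_A,\phi\rangle,\qquad\int t_n\nabla u_n\cdot\nabla\phi_n\to\tfrac12\langle g_B,\phi\rangle.\tag{19}$$

### B. Proof of Theorem 4

#### 1. One experiment in the plane

Let $d=2$. Along a subsequence, let $a$ and $b$ be the weak limits of $s_n\nabla u_n$ and $t_n\nabla u_n$. Write $a^\perp=(-a_2,a_1)$. Since $s_nt_n=0$, Lemma 5 gives $a^\perp\cdot b=0$ almost everywhere.

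By (19) and density, every $\phi\in H^1(\Omega)$ satisfies
$$\int a\cdot\nabla\phi=\tfrac12\int_A\partial_1\phi,\qquad\int b\cdot\nabla\phi=\tfrac12\int_B\partial_2\phi .$$
The field $a^\perp$ is a gradient, because $a$ is divergence free. The field $1_Be_1$ is also a gradient. Using these two fields in turn,
$$\int a^\perp\cdot b=\tfrac12\int_Ba_1=\tfrac14|A\cap B|>0 .$$
This is a contradiction. Hence $g_A$ and $g_B$ are attainable fluxes, but their midpoint is not.

#### 2. Two experiments in space

Let $d=3$. Choose a Lipschitz $f'$ equal to $x_2$ near $A\cap\partial\Omega$ and to $0$ near $B\cap\partial\Omega$. Its flux is $\phi\mapsto\int_A\partial_2\phi$ for the slab and zero for the column. The approximating layouts in Lemma 7(i) do not depend on the boundary temperature, so both triples lie in the closure.

Suppose that the triples of layouts $\chi_n$ converge to their midpoint. In particular, $\chi_n\overset*\rightharpoonup\rho=\frac12(1_A+1_B)$. Let $v_n$ be the temperatures of the second experiment. Both $u_n$ and $v_n$ are uniformly bounded, by the maximum principle.

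Use (19) with $\phi_n=u_n-2x_1$ and $\phi_n=u_n-2x_3$, and its analogue for $v_n$ with $\phi_n=v_n-2x_2$. This gives
$$\begin{aligned}
\int s_n|\nabla u_n-e_1|^2&=\int s_n-\tfrac12|A|+o(1),\\
\int t_n|\nabla u_n-e_3|^2&=\int t_n-\tfrac12|B|+o(1),\\
\int s_n|\nabla v_n-e_2|^2&=\int s_n-\tfrac12|A|+o(1).
\end{aligned}$$
Add the first two lines and recall that $\int\chi_n\to\frac12(|A|+|B|)$. Both left sides must tend to zero, and so must $\int(\chi_n-s_n-t_n)$. The third left side then tends to zero as well.

Fix $1<p<3/2$, so that $L^1\subset W^{-1,p}$. We obtain
$$\partial_1s_n=\operatorname{div}\big(s_n(e_1-\nabla u_n)\big)+\operatorname{div}(s_n\nabla u_n)\to0\quad\text{in }W^{-1,p}(\Omega).$$
In the same way, using (18), $\partial_2s_n\to0$ and $\partial_3t_n\to0$.

Along a subsequence, let $s$ and $t$ be the weak limits of $s_n$ and $t_n$. Then $s$ depends only on $x_3$, and $s\le\rho\le\frac12$ outside $B$. So $s\le\frac12$ everywhere. Likewise, $t$ is independent of $x_3$, and $t\le\frac12$ everywhere.

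On the cube $A\cap B$ we have $\rho=1$. There $s_n+t_n\to1$ in $L^p$, which forces $s=t=\frac12$. It also shows that all three derivatives of $s_n$ tend to zero in $W^{-1,p}$ of this cube. By Lemma 6, $s_n\to\frac12$ strongly on the cube, and hence so does $t_n$. This contradicts $s_nt_n=0$. ∎
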